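# A Sharp Horizon Analysis of Importance Weights in Variance-Reduced Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of stochastic variance-reduced policy gradient (SVRPG) by Xu, Gao and Gu (2019) bounds the variance of a trajectory importance weight by $O(H^2)$ times the squared parameter distance, where $H$ is the horizon. We show that the correct order under the same assumptions is $\sqrt H$. This is smaller than the order $H$ suggested by the additivity of Fisher information. As a consequence, for returns in $[0,1]$ and with the dimension and the constants of the assumptions fixed, $\widetilde\Theta(\sqrt H/\epsilon)$ trajectories are necessary and sufficient to find an $\epsilon$-approximate stationary point. If the log-policy has a bounded $k$-th derivative, the sharp factor is $H^{1/k}$, and for uniformly analytic policies it is at most polylogarithmic. With a one-line safeguard, the complexity of SVRPG falls from $O(H^{8/3}/\epsilon^{5/3})$ to $O(H^{5/6}/\epsilon^{5/3})$, and the bound on the weight variance enters only through its logarithm. The main tool is a Landau–Kolmogorov interpolation inequality along trajectories.

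## 1 INTRODUCTION

Policy gradient methods maximize the expected return $J(\theta)$ of a parameterized policy from sampled trajectories (Williams, 1992). Since $J$ is rarely concave, their cost is measured by the number of trajectories needed to reach $\mathbb E\|\nabla J(\theta)\|^2\le\epsilon$. SVRPG (Papini et al., 2018) lowers this cost by reusing a gradient computed at an earlier policy, with an importance weight $\omega$ correcting for the change of policy. Xu et al. (2019) proved that $O(1/\epsilon^{5/3})$ trajectories suffice for SVRPG.

Two assumptions underlie their proof and many later ones. The log-policy has gradient at most $G$ and Hessian at most $M$, and the weight between any two policies has variance at most $W$. From these, Xu et al. (2019) derive their key lemma:
$$\mathrm{Var}\big(\omega(\tau|\theta_1,\theta_2)\big)\le C_\omega\|\theta_1-\theta_2\|^2,\qquad C_\omega=H(2HG^2+M)(W+1).\tag{1}$$

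This constant charges for $H$ and for $W$ separately. However, $\omega$ is a product of $H$ likelihood ratios, so a bound on its variance already limits how much the policy can vary over a whole episode. This leads to the following question:

*Once the variance of the importance weights is bounded, how much does the horizon still cost?*

We show that the cost is $\sqrt H$. Our results are as follows.

1. Inequality (1) holds with $C_\omega=O\big((G^2+M)\,W\sqrt{H/\log(1+W)}\big)$, which is sharp in both $H$ and $W$. The Hessian of $J$ and the Fisher information of a trajectory also have norm $O(\sqrt H)$.
2. Safeguarded versions of SVRPG and of its recursive variant inherit the improvement, without any polynomial factor in $W$.
3. In fixed dimension, the minimax trajectory complexity is $\widetilde\Theta(\sqrt H/\epsilon)$. The lower bound holds in ordinary finite MDPs, against learners that observe all states and choose actions freely.
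4. With a bounded $k$-th derivative, $\sqrt H$ becomes $H^{1/k}$ in both the upper and the lower bounds.

The square root has a short explanation. Move the parameter a distance $r$. The weight assumption forces the squared changes of the $H$ log-probabilities to sum to roughly $\log(1+W)$ at most. By Taylor's theorem, the squared slopes then sum to at most about $\log(1+W)/r^2+HM^2r^2$. The best choice of $r$ gives $M\sqrt{H\log(1+W)}$. Importance weights are sensitive to rare trajectories, so the proof carries out this argument for exponential moments.

**Notation** $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. We write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change between occurrences, and $C_k,c_k$ depend only on $k$. A tilde hides factors logarithmic in $H$ and $1/\epsilon$.

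## 2 ADDITIONAL RELATED WORK

Xu et al. (2020) reached $O(1/\epsilon^{3/2})$ trajectories with the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), again using (1). Later work removed the weight assumption by truncating the updates (Zhang et al., 2021), normalizing them (Barakat et al., 2023), or sampling defensively (Paczolay et al., 2024; Cesani et al., 2026). Our safeguard shares the idea of reweighting only between nearby policies.

The best bounds we know on the gradient variance and on the smoothness of $J$ are linear in the effective horizon once returns are scaled to $[0,1]$ (Yuan et al., 2022; Cesani et al., 2026). To our knowledge, the weight assumption has not been used before to reduce these quantities.

Montenegro et al. (2026) obtained a dimension-dependent $\widetilde O(1/\epsilon)$ rate through trajectory reuse and a covering argument. Theorem 5.7 uses the same two ideas, and its new content is the dependence on $H$. The lower bounds of Paczolay et al. (2024) are proved in a black-box model that hides states and actions. The lower bound of Cesani et al. (2026) concerns global optimality.

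Exponential growth of importance sampling variance with the horizon is studied by Liu et al. (2020) and Kallus and Uehara (2020). Wang et al. (2020) showed that near-optimal tabular policies can be learned with polylogarithmic dependence on $H$ when returns are normalized. Our lower bound shows that stationarity for general smooth policies behaves differently, even with one parameter.

## 3 PRELIMINARIES

**Markov Decision Process:** An MDP has initial distribution $\rho$, transition kernel $P$, nonnegative rewards $\mathcal R(s,a)$, discount factor $\gamma$ and horizon $H$. A policy is a positive density $\pi_\theta(a|s)$ with $\theta\in\mathbb R^d$. It generates a trajectory $\tau$ with density
$$p(\tau|\theta)=\rho(s_0)\prod_{h=0}^{H-1}\pi_\theta(a_h|s_h)P(s_{h+1}|s_h,a_h).$$
We write $\mathbb E_\theta$ for expectation under this law. Rewards are scaled so that the return $\mathcal R(\tau)=\sum_{h<H}\gamma^h\mathcal R(s_h,a_h)$ lies in $[0,1]$, and $J(\theta)=\mathbb E_\theta\mathcal R(\tau)$.

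**Policy Gradients:** Define the score, the Fisher information and the normalized Hessian by
$$Z_\theta=\nabla\log p(\tau|\theta),\qquad F(\theta)=\mathbb E_\theta[Z_\theta Z_\theta^\top],\qquad A_\theta=\frac{\nabla^2p(\tau|\theta)}{p(\tau|\theta)}.$$
The REINFORCE estimator is $g(\tau|\theta)=\mathcal R(\tau)Z_\theta$. We have $\nabla J(\theta)=\mathbb E_\theta\, g(\tau|\theta)$ and $\nabla^2J(\theta)=\mathbb E_\theta[\mathcal R(\tau)A_\theta]$. Assumption 5.1 below justifies differentiating under the integral.

The importance weight is $\omega(\tau|\theta_1,\theta_2)=p(\tau|\theta_1)/p(\tau|\theta_2)$. Its variance is always taken under $p(\cdot|\theta_2)$.

## 4 ALGORITHM

Algorithm 1 drops the variance-reducing correction whenever the reference policy is farther away than $\bar r$. With $\bar r=\infty$, Option I is SVRPG, and Option II is the recursive method of Xu et al. (2020) with the REINFORCE estimator.

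> **Algorithm 1: Safeguarded SVRPG**
>
> **Input:** number of epochs $S$, epoch length $m$, step size $\eta$, batch sizes $N$ and $B$, radius $\bar r$, initial parameter.
>
> In each of the $S$ epochs:
>
> 1. Let $\theta_0$ be the current parameter. Let $v_0$ be the average of $g(\tau|\theta_0)$ over $N$ fresh trajectories from $p(\cdot|\theta_0)$. Set $\theta_1=\theta_0+\eta v_0$.
> 2. For $t=1,\dots,m-1$, put $t'=0$ (Option I) or $t'=t-1$ (Option II). Draw $\tau_1,\dots,\tau_B$ from $p(\cdot|\theta_t)$ and set
> $$v_t=\frac1B\sum_{i}g(\tau_i|\theta_t)+\mathbf 1\{\|\theta_t-\theta_{t'}\|\le\bar r\}\Big(v_{t'}-\frac1B\sum_i\omega(\tau_i|\theta_{t'},\theta_t)\,g(\tau_i|\theta_{t'})\Big),$$
> $$\theta_{t+1}=\theta_t+\eta v_t .$$
>
> **Return** $\theta_{\rm out}$, drawn uniformly from the $Sm$ iterates with $0\le t<m$.

## 5 THEORY

**Assumption 5.1.** For an integer $k\ge2$ and some $\kappa>0$, the log-policy is $k$ times continuously differentiable in $\theta$, and for all $\theta,s,a$,
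$$\|\nabla^i\log\pi_\theta(a|s)\|\le i!\,\kappa^i\qquad\text{for } i\in\{1,2,k\}.$$

For $k=2$ this is the smoothness assumption of Xu et al. (2019), with $\kappa=\max\{G,\sqrt{M/2}\}$.

**Assumption 5.2.** For all $\theta_1,\theta_2\in\mathbb R^d$ we have $\mathrm{Var}(\omega(\tau|\theta_1,\theta_2))\le W$, where $D:=\log(1+W)\in[1,H]$. The *local form* of the assumption requires this only when $\|\theta_1-\theta_2\|\le1/\kappa$.

Most of our results need only the local form. That form always holds with $D=H$, because $\omega\le e^H$ for such pairs. It therefore excludes no instance, and $D$ is simply a parameter of the problem.

Our bounds are expressed through
$$\Lambda_j=k^2\kappa^2H^{1/k}\min\{jD,H\}^{1-1/k},\qquad \Lambda=\Lambda_1=k^2\kappa^2D\,(H/D)^{1/k}.$$
For $k=2$ we have $\Lambda=4\kappa^2\sqrt{HD}$.

**Theorem 5.3.** Suppose Assumption 5.1 and either form of Assumption 5.2 hold.

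(a) For every pair $\theta_1,\theta_2$ covered by that form,
$$\mathrm{Var}\big(\omega(\tau|\theta_1,\theta_2)\big)\le Ck^2\kappa^2\,W\,(H/D)^{1/k}\,\|\theta_1-\theta_2\|^2 .$$

(b) For every $\theta$ and $j\le d$, the $j$ largest eigenvalues of $F(\theta)$ sum to at most $C\Lambda_j$. In particular, $\mathbb E_\theta\|g(\tau|\theta)\|^2\le C\Lambda_d$.

(c) For every $\theta$, we have $\|\nabla J(\theta)\|^2\le C\Lambda$ and $\|\nabla^2J(\theta)\|\le C\Lambda$.

**Remark 5.4.** Parts (a) and (c) do not depend on $d$. Part (b) also gives a converse to (1). A single Fisher eigenvalue of size $\lambda$, at a single parameter, forces $D\ge c\lambda^2/(\kappa^4H)$. So in every MDP, Fisher information of order $H$ makes $W$ exponential in $H$.

It matters that the weight bound holds for all nearby pairs, as in the inequality displayed by Xu et al. (2019). A bound for one visited pair would not suffice. For example, a sigmoid policy in a one-state MDP has $F(0)=H/4$, although its weights have bounded variance at distance $H^{-1/2}$.

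We now apply these estimates to Algorithm 1.

**Theorem 5.5.** Suppose Assumption 5.1 and the local form of Assumption 5.2 hold. For suitable absolute constants $c_0,C_0$, set
$$\bar r=c_0/\sqrt\Lambda,\qquad \bar L=C_0\sqrt{\Lambda\Lambda_d},\qquad \eta=1/(2\bar L).$$
If $B\ge m^2$ in Option I, or $B\ge m$ in Option II, then
$$\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\frac{4\bar L}{Sm}+\frac{C_0\Lambda_d}{N}.$$

**Corollary 5.6.** Under the same assumptions, let $0<\epsilon\le\Lambda$. Algorithm 1 reaches $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ with at most $C\Lambda^{1/2}\Lambda_d^{7/6}/\epsilon^{5/3}$ trajectories in Option I, and at most $C\Lambda^{1/2}\Lambda_d/\epsilon^{3/2}$ trajectories in Option II.

Since $\Lambda_d\le k^2\kappa^2H$, the corollary also gives dimension-free bounds. For $k=2$, Option II needs $O(\kappa^3D^{1/4}H^{5/4}/\epsilon^{3/2})$ trajectories in any dimension.

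The next two theorems determine the best possible exponent of $H$ in fixed dimension.

**Theorem 5.7.** Suppose Assumptions 5.1 and 5.2 hold, and let $0<\epsilon\le\Lambda$. There is a procedure that achieves $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ using at most
$$\frac{CWd\Lambda}{\epsilon}\log^3\frac{e\Lambda}{\epsilon}$$
trajectories, all drawn from a single policy.

**Theorem 5.8.** Let $k\ge2$, $\kappa>0$, $d\ge1$ and $D=\log(1+W)\ge1$. Let $H\ge11dD$ be even, and put $\Gamma=\kappa^2D\,(dH/D)^{1/k}$. There are a policy class and a family of finite two-action MDPs, all satisfying Assumptions 5.1 and 5.2, with the following properties.

(a) If $d=1$, some pair $\theta_1\ne\theta_2$ satisfies
$$\mathrm{Var}(\omega(\tau|\theta_1,\theta_2))\ge c_k\kappa^2W(H/D)^{1/k}\|\theta_1-\theta_2\|^2.$$

(b) For every $\theta$, we have $\operatorname{tr}F(\theta)\ge c_k\Gamma$.

(c) Let $0<\epsilon\le c_k\Gamma/d^2$. Any learner that uses $n$ trajectories and achieves $\mathbb E\|\nabla J(\theta_{\rm out})\|^2\le\epsilon$ throughout the family has $n\ge c_k\Gamma/\epsilon$. The learner may know the family and may choose actions by any randomized, history-dependent rule.

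In this range of parameters, Theorem 5.3(a) is therefore sharp up to a factor depending only on $k$. For $k=2$, the trace bound $C\kappa^2\sqrt{dDH}$ is sharp in all four of its parameters.

**Corollary 5.9.** Fix $k,\kappa,d,W$. For large even $H$ and sufficiently small $\epsilon/H^{1/k}$, the minimax number of trajectories needed to reach $\mathbb E\|\nabla J\|^2\le\epsilon$ under Assumptions 5.1 and 5.2 is $\widetilde\Theta(H^{1/k}/\epsilon)$.

This follows directly from Theorems 5.7 and 5.8(c).

**Remark 5.10.** Suppose Assumption 5.1 holds for every $k$ with the same $\kappa$. By Cauchy's estimates, this is the case for log-linear softmax policies with bounded features. Choosing $k=\max\{2,\lceil\log H\rceil\}$ gives $\Lambda_j\le C\kappa^2jD\log^2(eH)$. For fixed $d$ and $W$, all our upper bounds are then polylogarithmic in $H$.

Table 1 summarizes the case $k=2$. We obtained its earlier entries from the published bounds by taking $\gamma=1-1/H$, scaling returns to $[0,1]$, and inserting a gradient variance of order $H$ and an initial gap of order one.

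*Table 1: Dependence on $H$ and $\epsilon$ for fixed $G,M,W,d$.*

| Quantity | Earlier bound | This paper |
|---|---|---|
| Constant $C_\omega$ in (1) | $O(H^2)$ (Xu et al., 2019) | $\Theta(\sqrt H)$ |
| Gradient variance, smoothness of $J$ | $O(H)$ (Cesani et al., 2026) | $O(\sqrt H)$ |
| Trajectories, snapshot estimator | $O(H^{8/3}/\epsilon^{5/3})$ (Xu et al., 2019) | $O(H^{5/6}/\epsilon^{5/3})$ |
| Trajectories, recursive estimator | $O(H^2/\epsilon^{3/2})$ (Xu et al., 2020) | $O(H^{3/4}/\epsilon^{3/2})$ |
| Trajectories, minimax | – | $\widetilde\Theta(\sqrt H/\epsilon)$ |

## 6 PROOF OF THE MAIN THEORY

### 6.1 PROOF OF MAIN THEORETICAL RESULTS

All the upper bounds follow from one lemma, which we prove in Section 6.2.

**Lemma 6.1.** Suppose Assumption 5.1 and the local form of Assumption 5.2 hold. Let $\tau\sim p(\cdot|\theta)$, let $u$ be a unit vector, and let $\Pi$ be an orthogonal projector of rank $j\ge1$. Then:

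(i) $\|\Pi Z_\theta\|_{L^8}\le C\sqrt{\Lambda_j}$;

(ii) $\|\Pi A_\theta u\|_{L^4}\le C\sqrt{\Lambda\Lambda_j}$;

(iii) $\mathbb E_\theta\exp\big(c|u^\top Z_\theta|/\sqrt\Lambda\big)\le4$;

(iv) $\mathbb E_\theta\,\omega(\tau|\theta+x,\theta)^4\le\exp(C\Lambda\|x\|^2)$ whenever $\|x\|\le c\sqrt{D/\Lambda}$.

**Proof of Theorem 5.3.** Put $x=\theta_1-\theta_2$ and $y=\log(1+\mathrm{Var}\,\omega)=\log\mathbb E_{\theta_2}\omega^2$, so that $y\le D$. If $\|x\|\le c\sqrt{D/\Lambda}$, Lemma 6.1(iv) gives $y\le C\Lambda\|x\|^2$. Otherwise $y\le D\le c^{-2}\Lambda\|x\|^2$. By convexity, $e^y-1\le Wy/D$ on $[0,D]$. This proves (a).

For (b), apply Lemma 6.1(i) to the projector onto $j$ leading eigenvectors of $F(\theta)$.

For (c), take $\Pi=uu^\top$ in Lemma 6.1(i) and (ii), and use
$$|u^\top\nabla J(\theta)|\le\mathbb E_\theta|u^\top Z_\theta|,\qquad |u^\top\nabla^2J(\theta)\,u|\le\mathbb E_\theta|u^\top A_\theta u|.\qquad\square$$

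**Proof of Theorem 5.5.** We first bound the correction term. Let $\|x\|\le\bar r$ and $\omega_\lambda=\omega(\tau|\theta+\lambda x,\theta)$ for $\lambda\in[0,1]$. Then
$$\omega_1\,g(\tau|\theta+x)-g(\tau|\theta)=\mathcal R(\tau)\frac{\nabla p(\tau|\theta+x)-\nabla p(\tau|\theta)}{p(\tau|\theta)}=\mathcal R(\tau)\int_0^1\omega_\lambda\,A_{\theta+\lambda x}\,x\,d\lambda .$$
A change of measure and the Cauchy–Schwarz inequality give
$$\mathbb E_\theta\big[\omega_\lambda^2\|A_{\theta+\lambda x}x\|^2\big]=\mathbb E_{\theta+\lambda x}\big[\omega_\lambda\|A_{\theta+\lambda x}x\|^2\big]\le(\mathbb E_\theta\,\omega_\lambda^3)^{1/2}\big(\mathbb E_{\theta+\lambda x}\|A_{\theta+\lambda x}x\|^4\big)^{1/2}.$$
Since $D\ge1$, Lemma 6.1(iv) bounds the first factor by $C$ when $c_0$ is small. Lemma 6.1(ii) bounds the second by $C\Lambda\Lambda_d\|x\|^2$. For large $C_0$ we conclude that
$$\mathbb E_\theta\|\omega_1\,g(\tau|\theta+x)-g(\tau|\theta)\|^2\le\bar L^2\|x\|^2\qquad(\|x\|\le\bar r).\tag{2}$$
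By Theorem 5.3, we may enlarge $C_0$ so that $J$ is $\bar L$-smooth and
$$\mathbb E_\theta\|g(\tau|\theta)\|^2\le\min\{C_0\Lambda_d,\ \bar L^2\bar r^2\}.\tag{3}$$

Fix an epoch, put $e_t=v_t-\nabla J(\theta_t)$, and condition on the past at a step $t\ge1$. If the correction is used, $e_t$ equals $e_{t'}$ plus a centered average, to which (2) applies. If it is dropped, $e_t$ is itself a centered average, and (3) applies with $\bar r<\|\theta_t-\theta_{t'}\|$. Combining the two cases,
$$\mathbb E\|e_t\|^2\le\mathbb E\|e_{t'}\|^2+\frac{\bar L^2}{B}\mathbb E\|\theta_t-\theta_{t'}\|^2 .$$
In Option I, use $\|\theta_t-\theta_0\|^2\le m\eta^2\sum_{i<m}\|v_i\|^2$ and $B\ge m^2$. In Option II, iterate the inequality and use $B\ge m$. Since $\eta\bar L=1/2$, both options give
$$\sum_{t<m}\mathbb E\|e_t\|^2\le\frac{mC_0\Lambda_d}{N}+\frac14\sum_{t<m}\mathbb E\|v_t\|^2 .\tag{4}$$

Smoothness and the identity $2\langle\nabla J(\theta_t),v_t\rangle=\|\nabla J(\theta_t)\|^2+\|v_t\|^2-\|e_t\|^2$ yield
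$$J(\theta_{t+1})-J(\theta_t)\ge\frac\eta2\Big(\|\nabla J(\theta_t)\|^2+\frac12\|v_t\|^2-\|e_t\|^2\Big).$$
Sum over all steps, substitute (4), and use $0\le J\le1$. Dividing by $\eta Sm/2$ completes the proof. $\square$

**Proof of Corollary 5.6.** Take $N=\lceil2C_0\Lambda_d/\epsilon\rceil$ and $S=\lceil8\bar L/(m\epsilon)\rceil$. Take $m=\lceil N^{1/3}\rceil$ and $B=m^2$ in Option I, and $m=B=\lceil N^{1/2}\rceil$ in Option II. Each epoch costs at most $CN$ trajectories, so the total is at most $CN+C\bar LN/(m\epsilon)$. The second term has the stated order. The first is no larger in order, because $\epsilon\le\Lambda\le\Lambda_d$. $\square$

**Proof of Theorem 5.7.** Put $\delta=\sqrt\epsilon/10$ and $\iota=\log(e\Lambda/\epsilon)\ge1$. A maximizer of $J(\theta)-\delta^2\|\theta\|^2/4$ has norm at most $2/\delta$ and satisfies $\|\nabla J\|\le\delta$. By Theorem 5.3(c), a $(c\delta/\Lambda)$-net $\mathcal N$ of the ball of radius $2/\delta$ therefore contains a point with $\|\nabla J\|\le2\delta$.

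Let $\mathcal U$ be a $1/2$-net of the unit sphere, so that $\|w\|\le2\max_{u\in\mathcal U}u^\top w$ for every $w$. The two nets can be chosen with $\log(|\mathcal N||\mathcal U|)\le Cd\iota$.

Draw $n$ trajectories from $p(\cdot|0)$. For $(\theta,u)\in\mathcal N\times\mathcal U$, consider
$$X_{\theta,u}=\omega(\tau|\theta,0)\,\mathcal R(\tau)\,\mathrm{clip}_{[-T,T]}(u^\top Z_\theta),\qquad T=C\iota\sqrt\Lambda .$$
Assumption 5.2 gives $\mathbb E_0X_{\theta,u}^2\le(1+W)T^2$. Lemma 6.1(iii) gives
$$|\mathbb E_0X_{\theta,u}-u^\top\nabla J(\theta)|\le\mathbb E_\theta(|u^\top Z_\theta|-T)_+\le C\sqrt\Lambda\,e^{-cT/\sqrt\Lambda}\le\delta/2 .$$

We estimate these means by the median-of-means estimator. Given $n\ge C\log(1/q)$ independent samples of variance at most $V$, where $q\le1/2$, its error exceeds $C\sqrt{V\log(1/q)/n}$ with probability at most $q$ (Lugosi and Mendelson, 2019). Take $n=\lceil CWd\Lambda\iota^3/\epsilon\rceil$. By a union bound, with probability at least $1-c\epsilon/\Lambda$, every estimate $\widehat X_{\theta,u}$ is within $\delta$ of $u^\top\nabla J(\theta)$.

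Return the point of $\mathcal N$ that minimizes $\max_u\widehat X_{\theta,u}$. On the good event this minimum is at most $3\delta$, so $\|\nabla J(\theta_{\rm out})\|^2\le(8\delta)^2=0.64\epsilon$. By Theorem 5.3(c), the bad event contributes at most $\epsilon/4$ to the expectation when $c$ is small. $\square$

**Proof of Theorem 5.8.** The policy oscillates with small amplitude $\alpha$ and high frequency $\nu$.

*The policy.* Let $K=H/2$, and let the actions be $\pm1$. At each step $h<K$, the state contains $h$, a fresh uniform vector $\xi_h\in\{\pm1\}^{2d}$, and the running sum $\sum_{i<h}a_i\xi_i$. For $0<\alpha\le1/(4d)$, define
$$\psi(\theta)=(\cos\nu\theta_1,\sin\nu\theta_1,\dots,\cos\nu\theta_d,\sin\nu\theta_d),$$
$$f_\theta=\alpha\langle\xi_h,\psi(\theta)\rangle,\qquad\pi_\theta(a|s_h)=\frac{1+af_\theta}2 .$$
Within this proof, subscripts on $\theta$ denote coordinates. Note that $|f_\theta|\le1/2$. From step $K$ on, the policy is uniform.

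*Assumption 5.2.* The pairs $(\xi_h,a_h)$ for $h<K$ are i.i.d., so
$$1+\mathrm{Var}\big(\omega(\tau|\theta,\theta')\big)=\Big(1+\mathbb E_\xi\frac{(f_\theta-f_{\theta'})^2}{1-f_{\theta'}^2}\Big)^K .$$
The expectation lies between $1$ and $4/3$ times $\alpha^2\|\psi(\theta)-\psi(\theta')\|^2$, a quantity whose maximum is $4d\alpha^2\le1/4$.

Let $D(\alpha)$ be the maximum of $\log(1+\mathrm{Var}\,\omega)$ over all pairs. By periodicity, it is attained and is continuous in $\alpha$. Moreover,
$$3Kd\alpha^2\le D(\alpha)\le6Kd\alpha^2 .$$
In particular, $D(1/(4d))\ge H/(11d)\ge D$. We can therefore choose $\alpha$ with $D(\alpha)=D$ exactly, and then
$$\frac{D}{3dH}\le\alpha^2\le\frac{D}{dH}.\tag{5}$$

*Assumption 5.1.* We have $\|\nabla f_\theta\|\le2\alpha\sqrt d\,\nu$. For $i\ge2$, the tensor $\nabla^if_\theta$ is diagonal and has norm at most $2\alpha\nu^i$. In particular, every derivative of order $i\ge1$ has norm at most $\nu^i$.

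For $2\le i\le k$, the chain rule writes $\nabla^i\log(1\pm f_\theta)$ as a combination, with bounded coefficients, of products of derivatives of $f_\theta$ whose orders sum to $i$. Each product contains either a derivative of order at least two, or two first derivatives. Since $4\alpha^2d\le\alpha$, it follows that
$$\|\nabla^i\log\pi_\theta\|\le C_k\alpha\nu^i\quad(2\le i\le k),\qquad\|\nabla\log\pi_\theta\|\le2\sqrt\alpha\,\nu .$$
Hence Assumption 5.1 holds for $\nu=c_k\kappa\alpha^{-1/k}$. By (5), $D\nu^2\ge c_k\Gamma$.

*Parts (a) and (b).* For $d=1$, periodicity lets us choose a pair with variance exactly $W$ at distance at most $\pi/\nu$. This proves (a). For any $d$,
$$F(\theta)=K\,\mathbb E_\xi\frac{\nabla f_\theta\nabla f_\theta^\top}{1-f_\theta^2}\succeq K\alpha^2\nu^2I\succeq\frac{D\nu^2}{6d}I,$$
which proves (b).

*The rewards.* Let $Y=K^{-1/2}\sum_{h<K}a_h\xi_h$. For $j\le d$, let $w_{j,1},\dots,w_{j,4}$ be the four variables
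$$\cos Y_{2j-1},\quad\sin Y_{2j-1},\quad\cos Y_{2j},\quad\sin Y_{2j}.$$
Fix $0<\beta\le1/(4d)$. The MDP indexed by $z\in\{1,2,3,4\}^d$ enters a good absorbing state at step $K$ with probability
$$\frac12+\beta\sum_{j}w_{j,z_j}\in\Big[\frac14,\frac34\Big],$$
and otherwise enters a bad absorbing state. The good state pays $1/H$ per step, and no other state pays anything. With $\gamma=1-1/H$, the return is $R_0\mathbf 1\{\text{good}\}$, where $1/(2e)\le R_0\le1/2$. The weights and the Fisher information do not depend on $z$ or $\beta$.

Each $a_h\xi_{h,l}$ is a sign with mean $\alpha\psi_l$. With $t=K^{-1/2}$, we get
$$\mathbb E_\theta e^{\mathrm iY_l}=(\cos t+\mathrm i\alpha\psi_l\sin t)^K .$$
Its derivative with respect to $\psi_l$ has modulus at least $K\alpha\sin t\,(\cos t)^{K-1}\ge\sqrt K\alpha/4$.

The mean $\mathbb E_\theta w_{j,y}$ depends only on $\theta_j$. Denote its derivative by $\mu_{j,y}(\theta)$. Then $\partial_jJ_z=R_0\beta\,\mu_{j,z_j}$. Using $\sin^2\nu\theta_j+\cos^2\nu\theta_j=1$, we obtain for every $\theta$
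$$\sum_{y=1}^4\mu_{j,y}(\theta)^2\ge\frac{K\alpha^2\nu^2}{16}\ge\frac{D\nu^2}{96d}.\tag{6}$$

*Part (c).* We use Assouad's method. Fix $j$ and all entries of $z$ other than $z_j$. Let $\mathbb P_y$ be the law of the learner's transcript and output when $z_j=y$. Let $\mathbb P_0$ be the law when the $j$-th term is deleted from the transition probability.

These environments differ in one Bernoulli draw per episode, whose means lie in $[1/4,3/4]$ and differ by at most $\beta$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\le6n\beta^2$, however the actions are chosen.

If $n\le1/(192\beta^2)$, Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_y)\le1/8$ for each $y$. Hence $\int\min_{1\le y\le4}d\mathbb P_y\ge1/2$, and (6) implies
$$\frac14\sum_{y=1}^4\mathbb E_{\mathbb P_y}\,\mu_{j,y}(\theta_{\rm out})^2\ge\frac{D\nu^2}{768d}.$$
Average over the other entries of $z$ and sum over $j$. Some $z$ then satisfies
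$$\mathbb E\|\nabla J_z(\theta_{\rm out})\|^2\ge R_0^2\beta^2D\nu^2/768 .$$
Choose $\beta$ so that the right side equals $2\epsilon$. The condition $\epsilon\le c_k\Gamma/d^2$ ensures $\beta\le1/(4d)$. A successful learner must therefore have $n>1/(192\beta^2)\ge c_k\Gamma/\epsilon$. $\square$

### 6.2 PROOF OF TECHNICAL LEMMAS

Fix $\theta$ and let $\tau\sim p(\cdot|\theta)$. Write $\mathbb E_a$ for the average over $a\sim\pi_\theta(\cdot|s)$ at the state in question, and put
$$\ell_x(s,a)=\log\pi_{\theta+x}(a|s)-\log\pi_\theta(a|s).$$
Derivatives of $\ell_x$ are taken with respect to $x$. For a bounded scalar- or vector-valued function $f(s,a)$, define
$$Q_f=\sum_{h<H}\mathbb E_a\|f(s_h,a)\|^2,\qquad\|f\|_*=\inf\{b>0:\ \mathbb E\,e^{Q_f/b^2}\le e^D\}.$$
The set $\{f:\mathbb E\,e^{Q_f}\le e^D\}$ is convex and symmetric, so $\|\cdot\|_*$ is a seminorm. It has three further properties.

- **(N1)** $\|f\|_*\le\sqrt{H/D}\,\sup\|f\|$, because $Q_f\le H\sup\|f\|^2$.
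- **(N2)** Suppose $\|f\|_*\le b$. Jensen's inequality gives $\mathbb E\,e^{\lambda Q_f}\le e^{\lambda b^2D}$ for $0\le\lambda\le b^{-2}$. Also $\|Q_f\|_{L^4}\le Cb^2D$, because $\mathbb P(Q_f>b^2(D+y))\le e^{-y}$ and $D\ge1$.
- **(N3)** Suppose $\|f\|^2$ is pointwise at most an average of functions $\|f_v\|^2$ with $\|f_v\|_*\le b$. Then $\|f\|_*\le b$, again by Jensen's inequality.

The next lemma is the only place in this subsection where the weight assumption enters. Its proof uses the martingale associated with the Hellinger process (Jacod and Shiryaev, 2003).

**Lemma 6.2.** If $\|x\|\le1/\kappa$, then $\|\ell_x\|_*\le6$.

**Proof.** We have $|\ell_x|\le1$ and $\mathbb E_ae^{\ell_x}=1$. Since $|e^{y/2}-1|\ge|y|/3$ on $[-1,1]$,
$$b(s):=\mathbb E_ae^{\ell_x/2}=1-\tfrac12\mathbb E_a(e^{\ell_x/2}-1)^2\le\exp(-\mathbb E_a\ell_x^2/18).$$
Let $\omega=\omega(\tau|\theta+x,\theta)$ and $V=\omega^{1/2}/\prod_{h<H}b(s_h)$. Successive conditioning gives $\mathbb EV=1$, and the display above gives $e^{Q_{\ell_x}/18}\le V\omega^{-1/2}$. By Hölder's inequality,
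$$\mathbb E\,e^{Q_{\ell_x}/27}\le\mathbb E[V^{2/3}\omega^{-1/3}]\le(\mathbb E\,\omega^{-1})^{1/3}.$$
Finally, $\mathbb E\,\omega^{-1}=1+\mathrm{Var}(\omega(\tau|\theta,\theta+x))\le e^D$. $\square$

We now interpolate between Lemma 6.2 and the bound on the $k$-th derivative, in the manner of Landau (1913) and Kolmogorov (1939). To treat many directions at once, we use the spherical averaging identity from zeroth-order optimization (Flaxman et al., 2005).

**Lemma 6.3.** Let $\Pi$ be the orthogonal projector onto a subspace $U$ of dimension $j$. For every unit vector $u$ and every $x$ with $\|x\|\le1/(2\kappa)$,
$$\|\Pi\nabla\ell_x\|_*\le C\sqrt{\Lambda_j/D},\qquad\|\Pi\nabla^2\ell_0\,u\|_*\le C\sqrt{\Lambda\Lambda_j}/D,\qquad\|\ell_x\|_*\le C\sqrt{\Lambda/D}\,\|x\| .$$

**Proof.** Bernstein's inequality gives $|q'(0)|\le k\max_{[-1,1]}|q|$ for polynomials $q$ of degree less than $k$. By finite-dimensional duality, there are finitely many nodes $t_i\in[-1,1]$ and coefficients $b_i$ such that
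$$q'(0)=\sum_ib_i\,q(t_i)\ \text{ for all such }q,\qquad\sum_i|b_i|\le k .\tag{7}$$
Put $j'=\min\{j,H/D\}$ and $r_j=(4\kappa)^{-1}(j'D/H)^{1/(2k)}$. Then $r_1\le r_j\le1/(4\kappa)$, and
$$\frac{k\sqrt{j'}}{r_j}=4\sqrt{\frac{\Lambda_j}D},\qquad\sqrt{\frac HD}\;k(\kappa r_j)^k=k4^{-k}\sqrt{j'}\le\sqrt{j'} .\tag{8}$$

*First bound.* If $jD\ge H$, it follows from (N1) and $\|\nabla\ell_x\|\le\kappa$. Otherwise $j'=j$, and we write $r=r_j$.

For fixed $(s,a)$, let $\phi(y)=\ell_{x+y}(s,a)$ for $y\in U$. Let $E$ be the difference between $\phi$ and its Taylor polynomial of degree $k-1$ at $0$. Assumption 5.1 gives $\|\nabla E(y)\|\le k\kappa^k\|y\|^{k-1}$.

Let $v$ be uniform on the unit sphere of $U$, so that $\Pi\nabla\ell_x=j\,\mathbb E_v[v\,\partial_v\phi(0)]$. Applying (7) to the Taylor polynomial along each line gives
$$\Pi\nabla\ell_x=\frac1r\sum_ib_i\Big(j\,\mathbb E_v[v\,\phi(rt_iv)]-j\,\mathbb E_v[v\,E(rt_iv)]\Big).$$

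The coordinates of $\sqrt j\,v$ in an orthonormal basis of $U$ are orthonormal functions on the sphere. By Bessel's inequality,
$$\|j\,\mathbb E_v[v\,\phi(rt_iv)]\|^2\le j\,\mathbb E_v\,\phi(rt_iv)^2 .$$
Since $\|x+rt_iv\|\le1/\kappa$, Lemma 6.2 and (N3) show that this term has seminorm at most $6\sqrt j$.

By the divergence theorem,
$$j\,\mathbb E_v[v\,E(rt_iv)]=rt_i\,\mathbb E_y\nabla E(rt_iy),$$
where $y$ is uniform in the unit ball of $U$. This vector has norm at most $k(\kappa r)^k$. By (N1) and (8), its seminorm is at most $\sqrt j$.

Altogether, $\|\Pi\nabla\ell_x\|_*\le7k\sqrt j/r=28\sqrt{\Lambda_j/D}$.

*Second bound.* For $k=2$, (N1) gives $2\kappa^2\sqrt{H/D}\le\Lambda/D$, which suffices because $\Lambda\le\Lambda_j$.

For $k\ge3$, consider $t\mapsto\Pi\nabla\ell_{tu}$ on $[-r_j,r_j]$. Its values have seminorm at most $C\sqrt{\Lambda_j/D}$ by the first bound. It differs from its Taylor polynomial of degree $k-2$ by at most $k\kappa^kr_j^{k-1}$. By (N1) and (8), this remainder has seminorm at most $\sqrt{j'}/r_j\le C\sqrt{\Lambda_j/D}$.

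Applying (7) to the Taylor polynomial bounds the seminorm of the derivative at $0$ by $(k/r_j)\,C\sqrt{\Lambda_j/D}$. The claim follows from $k/r_j\le k/r_1=4\sqrt{\Lambda/D}$.

*Third bound.* Pointwise, $\ell_x^2\le\int_0^1(x^\top\nabla\ell_{tx})^2\,dt$. Apply (N3) and the first bound with $U$ spanned by $x$. $\square$

**Proof of Lemma 6.1.** We use the Burkholder–Rosenthal inequality in Hilbert space (Pinelis, 1994). For martingale differences $X_h$, it states that
$$\Big\|\sum_hX_h\Big\|_{L^8}\le C\Big\|\sum_h\mathbb E\big[\|X_h\|^2\mid\text{past}\big]\Big\|_{L^4}^{1/2}+C\big\|\max_h\|X_h\|\big\|_{L^8},$$
with $C$ independent of the dimension. Together with (N2), it gives
$$\Big\|\sum_h\big(f(s_h,a_h)-\mathbb E_af(s_h,a)\big)\Big\|_{L^8}\le C\big(\sqrt D\,\|f\|_*+\sup\|f\|\big).\tag{9}$$

*Part (i).* Apply (9) to the centered function $f=\Pi\nabla\ell_0$. Then use Lemma 6.3 and $\kappa\le\sqrt\Lambda$.

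*Part (ii).* With $f=\Pi\nabla^2\ell_0\,u$, we have
$$\Pi A_\theta u=(\Pi Z_\theta)(u^\top Z_\theta)+\sum_h\big(f(s_h,a_h)-\mathbb E_af(s_h,a)\big)+\sum_h\mathbb E_af(s_h,a).$$
The first term has $L^4$ norm at most $C\sqrt{\Lambda\Lambda_j}$, by (i) and Hölder's inequality. The second obeys the same bound, by (9), Lemma 6.3 and $2\kappa^2\le\Lambda$.

For the third term, use $\mathbb E_a\nabla^2\ell_0=-\mathbb E_a[\nabla\ell_0\nabla\ell_0^\top]$. By the Cauchy–Schwarz inequality, its norm is at most $(Q_{\Pi\nabla\ell_0}\,Q_{u^\top\nabla\ell_0})^{1/2}$. Property (N2) and Lemma 6.3 bound the $L^4$ norm of this by $C\sqrt{\Lambda\Lambda_j}$.

For the remaining two parts, suppose that $\mathbb E_ae^{2\varphi}\le\exp(b\,\mathbb E_af^2)$ at every state. Successive conditioning gives $\mathbb E\exp\big(2\sum_h\varphi(s_h,a_h)-bQ_f\big)\le1$. The Cauchy–Schwarz inequality then yields
$$\mathbb E\exp\Big(\sum_h\varphi(s_h,a_h)\Big)\le\big(\mathbb E\,e^{bQ_f}\big)^{1/2}.\tag{10}$$

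*Part (iii).* Take $f=u^\top\nabla\ell_0$ and $\varphi=\pm\lambda f$ with $\lambda=c/\sqrt\Lambda$, so that $|2\varphi|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$ and $\mathbb E_af=0$, inequality (10) applies with $b=4\lambda^2$. Lemma 6.3 gives $\|f\|_*^2\le C\Lambda/D$. For small $c$, (N2) now gives $\mathbb E\,e^{\pm\lambda u^\top Z_\theta}\le e^{Cc^2}\le2$. Adding the bounds for the two signs proves (iii).

*Part (iv).* Since $\sqrt{D/\Lambda}\le1/(2\kappa)$, Lemma 6.3 applies to $x$, and $|\ell_x|\le1$. On $[-1,1]$ we have $e^{8y}\le1+8(e^y-1)+Cy^2$. Because $\mathbb E_ae^{\ell_x}=1$, inequality (10) applies with $\varphi=4\ell_x$, $f=\ell_x$ and $b=C$.

Lemma 6.3 gives $\|\ell_x\|_*^2\le C\Lambda\|x\|^2/D$, which is at most $1/b$ when $c$ is small. By (N2), $\mathbb E\,\omega^4\le\exp(C\Lambda\|x\|^2)$. $\square$

## 7 CONCLUSIONS

A bound on the variance of the importance weights already accounts for much of the cost of a long horizon. For log-policies with a bounded $k$-th derivative, the remaining cost is $H^{1/k}$. This order is sharp for the constant in the key lemma of Xu et al. (2019) and, up to logarithms, for the minimax trajectory complexity in fixed dimension.

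Several questions remain open. For $k=2$, our minimax bounds leave a gap between $\sqrt d$ and $d$, and between $\sqrt{\log(1+W)}$ and $W$. The procedure in Theorem 5.7 takes time exponential in $d$. The horizon exponents $5/6$ and $3/4$ for Algorithm 1 are upper bounds, and we do not claim that they are tight.
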